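# DriftSARAH: Near-Optimal Momentum Method for Star-Convex Sums of Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Star-convexity, and more generally $\gamma$-quasar-convexity, requires the convexity inequality only in the direction of a minimizer. With full gradients, this suffices for Nesterov's rate. We ask whether it also suffices for accelerated variance reduction, which minimizes a convex average of $n$ nonconvex functions with $O(n+n^{3/4}\sqrt\kappa)$ stochastic gradients, where $\kappa=LR^2/\varepsilon$.

It does not, and we find the correct rate. For mean-squared smooth sums and $\kappa\gtrsim\sqrt n$, the complexity is $\widetilde\Theta\big(\gamma^{-1}\min\{(n\kappa)^{2/3},\,n\sqrt\kappa\}\big)$. The upper bound treats a randomly stopped epoch as one long step, as Katyusha X does, and uses the random stopping to replace the missing convexity inequality. The lower bound holds for all randomized algorithms. It separates star-convex from convex optimization by a factor of up to $n^{1/4}$, ignoring logarithms.

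## 1 Introduction

Many objectives in machine learning are nonconvex, yet gradient methods minimize them globally. One explanation is that their negative gradients keep pointing roughly toward a solution. We study finite sums with this property:

$$\min_x\ \Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad \langle\nabla f(x),x-x^*\rangle\ge\gamma\big(f(x)-f(x^*)\big)\quad\forall x. \tag{1.1}$$

Here $x^*$ is a minimizer and $\gamma\in(0,1]$. Such an $f$ is called <u>$\gamma$-quasar-convex</u> [12], and <u>star-convex</u> when $\gamma=1$ [17]. The summands need only be $L$-smooth in the mean-squared sense.

Let $R$ bound the initial distance to $x^*$, let $\varepsilon$ be the target error, and put $\kappa=LR^2/\varepsilon$. We determine, up to logarithmic factors, the number $T_{\mathsf{grad}}$ of stochastic gradients needed to solve (1.1) when $\kappa\gtrsim\sqrt n$.

### 1.1 Motivating Examples

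- LINEAR DYNAMICAL SYSTEMS. Hardt, Ma and Recht [11] proved that an idealized risk for system identification is quasar-convex on a suitable region.
- GENERALIZED LINEAR MODELS. For several nonlinear link functions, the expected square loss is quasar-convex under conditions on the data [19].

These guarantees concern an averaged loss. Problem (1.1) is the basic unconstrained model in which only the average has structure.

### 1.2 Known Approaches

**Convex Averages.** If $f$ is convex, Allen-Zhu's Katyusha X [1] achieves
$$T_{\mathsf{grad}}=O(n+n^{3/4}\sqrt\kappa). \tag{1.2}$$
Zhou and Gu [21] proved a matching lower bound under mean-squared smoothness. The analysis of Katyusha X compares each new iterate with both $x^*$ and the preceding iterate. Quasar-convexity permits only the first comparison.

**Acceleration.** Full-gradient methods for (1.1) replace the second comparison with a low-dimensional search [10, 12] or with random waiting times [19]. This gives $T_{\mathsf{grad}}=\widetilde O(\gamma^{-1}n\sqrt\kappa)$. Hinder, Sidford and Sohoni [12] showed that deterministic methods need $\Omega(\gamma^{-1}\sqrt\kappa)$ full gradients. In that model, star-convex and convex functions are equally hard.

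**Variance Reduction.** A $\mu$-strongly quasar-convex function satisfies the Polyak–Łojasiewicz inequality with constant $\gamma^2\mu$. PAGE [15] therefore needs $O\big((n+\frac{\sqrt nL}{\gamma^2\mu})\log\frac1\varepsilon\big)$ gradients. That inequality alone does not permit acceleration [4].

To the best of our knowledge, no previous method combines the two speed-ups under (1.1) alone, and no previous lower bound rules out (1.2) for star-convex functions.

### 1.3 Our Main Results

The key observation of [1] is that an epoch of variance reduction, stopped at a geometric time, acts as one long gradient step. Katyusha X makes a momentum jump and then runs such an epoch.

Our method, `DriftSARAH`, spreads the jump $v$ over the epoch as a drift. Random stopping then expresses the change in $f$ caused by the drift through the gradient $G$ at the *endpoint*. This supplies the comparison that convexity would have given. Momentum is still updated only once per epoch:

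$$\boxed{\,v=\tau(z-x),\qquad (x^+,G)=\mathtt{Drift}(x,v,s),\qquad z^+=z-v-\alpha G\,}$$

**Theorem 1** (informal). *`DriftSARAH` finds $x$ with $\mathbb E[f(x)-f(x^*)]\le\varepsilon$ using*
$$T_{\mathsf{grad}}=O\Big(\frac1\gamma\Big(n\log(2n)+\min\{(n\kappa)^{2/3},\,n\sqrt\kappa\}\Big)\Big).$$

**Theorem 2** (informal). *If $\kappa\ge C\sqrt n$ for an absolute constant $C$, every randomized algorithm needs*
$$T_{\mathsf{grad}}=\Omega\Big(\frac{\min\{(n\kappa)^{2/3},\,n\sqrt\kappa\}}{\gamma\log^5\kappa}\Big).$$

For $\gamma=1$, ignoring logarithms, the rates compare as follows.

| | $\sqrt n\lesssim\kappa\le n^2$ | at $\kappa=n$ | $\kappa\ge n^2$ |
|---|---|---|---|
| star-convex, previous [12, 19] | $n\sqrt\kappa$ | $n^{3/2}$ | $n\sqrt\kappa$ |
| **star-convex, optimal (this paper)** | $(n\kappa)^{2/3}$ | $n^{4/3}$ | $n\sqrt\kappa$ |
| convex, optimal [1, 21] | $n^{3/4}\sqrt\kappa$ | $n^{5/4}$ | $n^{3/4}\sqrt\kappa$ |

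*Remark* 1.1. Once $\kappa\ge n^2$, sampling saves at most logarithmic factors over full gradients. For convex averages it saves a factor $n^{1/4}$ throughout this range.

### 1.4 Our Side Results

**(1) Linear Convergence.** If $f$ is $\mu$-strongly quasar-convex, then
$$T_{\mathsf{grad}}=O\Big(\frac1\gamma\Big(n+\min\big\{(nL/\mu)^{2/3},\,n\sqrt{L/\mu}\big\}\Big)\log\frac1\varepsilon\Big).$$
At $\gamma=1$ and $L/\mu=n$, this improves both PAGE and full-gradient acceleration from $n^{3/2}$ to $n^{4/3}$.

**(2) Mini-batch.** Both upper bounds hold for every batch size $b\le\sqrt n$, with $O(T_{\mathsf{grad}}/b)$ parallel iterations.

**(3) Individually Smooth Summands.** The separation from (1.2) persists if every $f_i$ must be $L$-smooth. The lower bound $\widetilde\Omega(\gamma^{-1}n\sqrt\kappa)$ then holds for $\kappa\gtrsim n^4$ (Remark B.1). We do not determine the complexity of this smaller class for smaller $\kappa$.

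### 1.5 Other Related Works

**Stochastic Quasar-Convex Optimization.** Gower, Sebbouh and Loizou [9] analyze SGD, with bounds that depend on the gradient noise at the optimum. Fu, Xu and Wilson [8] give accelerated stochastic and variance-reduced methods under additional assumptions on the individual summands. We impose no such assumptions and no bound on the noise.

**Origins of the Techniques.** We take the epoch-as-one-step framework from [1], which builds on linear coupling [2] and geometric stopping [14]. Lin et al. [16] used that framework for distributed convex optimization. Our estimator is SARAH [18, 7], which was combined with geometric stopping in [13]. Exponential drift lengths come from continuized acceleration [6]. Wang and Wibisono [19] observed that they remove the line search for quasar-convex functions.

Our lower bound borrows two standard devices. It hides a partial derivative in a rarely seen sample [3], and it uses flat regions with a random embedding to handle arbitrary algorithms [20, 5]. The new part is the hard function, in which a moving pointer replaces the usual chain of coordinates.

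### 1.6 Roadmap

Section 2 fixes the setting. Section 3 analyzes one epoch, Section 4 adds momentum, and Section 5 constructs the hard instance. The remaining proofs are in the appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $t_+=\max\{t,0\}$, and $f^*=f(x^*)$.

### 2.1 Problem Formulation

The $f_i$ are differentiable, $\|x_0-x^*\|\le R$, and for all $x,y$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2, \tag{A1}$$
$$\langle\nabla f(x),x-x^*\rangle\ge\gamma\Big(f(x)-f^*+\frac\mu2\|x-x^*\|^2\Big). \tag{A2}$$
We take $\mu=0$ unless stated otherwise. By Jensen's inequality, (A1) implies that $f$ is $L$-smooth.

A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$, and $T_{\mathsf{grad}}$ is the expected number of queries. We abbreviate
$$\mathsf C(t)=\min\{(nt)^{2/3},\,n\sqrt t\}.$$

### 2.2 Geometric and Exponential Distributions

Write $N\sim\mathsf{Geom}_m$ if $\Pr[N=t]=\frac1{m+1}(\frac m{m+1})^t$ for $t=0,1,\dots$. Thus $\mathbb EN=m$.

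**Fact 2.1.** *If $N\sim\mathsf{Geom}_m$ and $D_0,D_1,\dots$ are reals with $\mathbb E|D_N|<\infty$, then*
$$D_0+m\,\mathbb ED_{N+1}=(m+1)\,\mathbb ED_N,\quad\text{that is,}\quad \mathbb ED_N-D_0=m\,\mathbb E[D_{N+1}-D_N].$$

**Fact 2.2.** *If $f$ is $L$-smooth and $\xi\sim\mathsf{Exp}(1)$, then*
$$\mathbb Ef(y+\xi V)-f(y)=\mathbb E\langle\nabla f(y+\xi V),V\rangle.$$

The first follows by shifting the summation index, and the second by integration by parts.

## 3 Analysis of One Drifting Epoch

An epoch runs in one of two modes.

- In *sampling mode*, $m=\lceil n/b\rceil$, each batch $I_t$ consists of $b\le n$ independent uniform indices, and $\lambda=L/\sqrt n$.
- In *exact mode*, $m=1$, $I_t=[n]$, and $\lambda=0$.

In either mode an epoch costs at most $6n$ queries in expectation.

---
**Algorithm 1** $\mathtt{Drift}(x,v,s)$

**Input:** point $x$, drift $v$, virtual step length $s>0$.

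1. $\eta\leftarrow s/m$ and $V\leftarrow v/(m+1)$.
2. Independently draw $N\sim\mathsf{Geom}_m$ and $\xi_0,\xi_1,\ldots\sim\mathsf{Exp}(1)$.
3. $w_0\leftarrow x+\xi_0V$ and $g_0\leftarrow\nabla f(w_0)$.
4. **for** $t=0,\dots,N-1$ **do**
   - $w_{t+1}\leftarrow w_t-\eta g_t+\xi_{t+1}V$
   - $g_{t+1}\leftarrow g_t+\frac1{|I_t|}\sum_{i\in I_t}\big(\nabla f_i(w_{t+1})-\nabla f_i(w_t)\big)$
5. **return** $x^+\leftarrow w_N$ and $G\leftarrow\nabla f(w_N)$.
---

For the analysis, extend $(w_t,g_t)$ to all $t\ge0$, so that the sequence is independent of $N$. The next theorem uses only (A1) and the fact that $f$ is bounded below.

**Theorem 3.1.** *Suppose $s\le\frac m{4L}$ and $\lambda s\le\frac13$. Then $a=\mathbb E\|g_N\|^2$ is finite, and*
$$\mathbb Ex^+=x+v-s\,\mathbb EG, \tag{3.1}$$
$$\mathbb E\|x^+-x\|^2\le4\|v\|^2+12s^2a, \tag{3.2}$$
$$\mathbb Ef(x^+)-f(x)\le\mathbb E\Big[\langle G,v\rangle-\frac s2\|G\|^2\Big]-\frac s4a+2s\lambda^2\|v\|^2. \tag{3.3}$$

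**Interpretation.** By (3.1), the epoch is on average a proximal step of length $s$ from $x+v$. If $f$ were convex, the exact proximal step $x^+=x+v-sG$ would satisfy
$$f(x^+)-f(x)\le\langle G,v\rangle-s\|G\|^2.$$
Inequality (3.3) recovers this without convexity, at the price of a constant factor and the term $2s\lambda^2\|v\|^2$. That term limits the momentum and produces the exponent $2/3$.

### 3.1 Proof Details

Let $e_t=g_t-\nabla f(w_t)$ and $a_t=\mathbb E\|g_t\|^2$. The errors $e_t$ form a martingale with $e_0=0$. By (A1),
$$\mathbb E\|e_{t+1}\|^2-\mathbb E\|e_t\|^2\le m\lambda^2\,\mathbb E\|w_{t+1}-w_t\|^2\le m\lambda^2\big(2\eta^2a_t+4\|V\|^2\big). \tag{3.4}$$
Smoothness, $L\eta\le\frac14$, and the identity $2\langle\nabla f(w_t),g_t\rangle=\|\nabla f(w_t)\|^2+\|g_t\|^2-\|e_t\|^2$ give
$$f(w_t-\eta g_t)\le f(w_t)-\frac\eta2\|\nabla f(w_t)\|^2-\frac{3\eta}8\|g_t\|^2+\frac\eta2\|e_t\|^2. \tag{3.5}$$
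With $h_t=\mathbb E\langle\nabla f(w_t),V\rangle$, Fact 2.2 gives
$$\mathbb Ef(w_0)=f(x)+h_0,\qquad \mathbb Ef(w_{t+1})=\mathbb Ef(w_t-\eta g_t)+h_{t+1}. \tag{3.6}$$
Appendix A verifies the integrability needed for each use of Fact 2.1 below.

*Proof of Theorem 3.1.* Apply Fact 2.1 to the coordinates of $\mathbb Ew_t$. This gives $\mathbb Ex^+=x+V+m(V-\eta\,\mathbb Eg_N)$, which is (3.1) because $\mathbb Ee_N=0$.

Next, put $Y_t=\sum_{r<t}g_r$. By Fact 2.1 and Young's inequality,
$$\mathbb E\|Y_N\|^2=m\,\mathbb E\big[2\langle Y_N,g_N\rangle+\|g_N\|^2\big]\le\tfrac12\mathbb E\|Y_N\|^2+3m^2a.$$
Hence $\mathbb E\|Y_N\|^2\le6m^2a$. The sum $\sum_{t\le N}\xi_t$ is exponential with mean $m+1$, so its second moment is $2(m+1)^2$. Since $x^+-x=V\sum_{t\le N}\xi_t-\eta Y_N$, we obtain (3.2).

Finally,
$$\begin{aligned}
\mathbb Ef(x^+)-f(x)&\overset{①}{\le}h_0+m\,\mathbb Eh_{N+1}-\frac s2\mathbb E\|G\|^2-\frac{3s}8a+\frac s2\mathbb E\|e_N\|^2\\
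&\overset{②}{\le}\mathbb E\langle G,v\rangle-\frac s2\mathbb E\|G\|^2-\frac{3s}8a+s\lambda^2\big(s^2a+2\|v\|^2\big).
\end{aligned}$$
Here ① applies Fact 2.1 to $\mathbb Ef(w_t)$, using (3.5) and (3.6). Step ② applies it to $h_t$ and to $\mathbb E\|e_t\|^2$, using (3.4). As $\lambda^2s^2\le\frac18$, inequality (3.3) follows. □

## 4 Acceleration

Fix a batch size $b\le\sqrt n$. For $A>0$, let $\tau(A)$ be the largest $\tau$ such that, in at least one of the two modes,
$$\tau\le\tfrac1{24},\qquad 32A^2\lambda^2\tau^3\le1,\qquad 32LA\tau^2\le m. \tag{4.1}$$

**Fact 4.1.** *The function $\tau(A)$ is nonincreasing, and $n/\tau(A)=O(n+\mathsf C(LA))$.*

*Proof.* Monotonicity is immediate. Exact mode gives $1/\tau=O(1+\sqrt{LA})$. In sampling mode, put $t=LA/\sqrt n$. Since $m\ge\sqrt n$, we get $1/\tau=O(1+t^{2/3}+t^{1/2})=O(1+t^{2/3})$. □

---
**General Framework** (`DriftSARAH`)

Given positive weights $A_0,A_1,\dots$, set $z_0=x_0$. For $k=0,1,\dots$:

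- $\tau_k\leftarrow\tau(A_k)$ and $v_k\leftarrow\tau_k(z_k-x_k)$;
- $(x_{k+1},G_{k+1})\leftarrow\mathtt{Drift}(x_k,v_k,8A_k\tau_k^2)$, in a mode satisfying (4.1);
- $z_{k+1}\leftarrow z_k-v_k-A_k\tau_kG_{k+1}$.
---

### 4.1 The Core Lemma

Define the potential
$$\Psi_A(x,z)=A\big(f(x)-f^*\big)+\tfrac12\|x-x^*\|^2+\tfrac12\|z-x^*\|^2.$$

**Lemma 4.2.** *One epoch from $(x,z)$, with weight $A$ and $\tau=\tau(A)$, satisfies*
$$\mathbb E\Big[\Psi_A(x^+,z^+)+\gamma\tau A\Big(f(x^+)-f^*+\frac\mu2\|x^+-x^*\|^2\Big)+\frac\tau{16}\|z^+-x^+\|^2\Big]\le\Psi_A(x,z).$$

*Proof.* Put $\alpha=A\tau$, $s=8A\tau^2$ and $\Delta=x^+-x$. Then $As=8\alpha^2$. By (4.1) we also have $s\le\alpha/3$, $s\le\frac m{4L}$ and $\lambda s\le\sqrt{2\tau}\le\frac13$. So Theorem 3.1 applies.

Expanding the squares and using (3.1),
$$\begin{aligned}
\tfrac12\mathbb E\|z^+-x^*\|^2-\tfrac12\|z-x^*\|^2&\le\mathbb E\big[-\langle v+\alpha G,z-x^*\rangle+\|v\|^2+\alpha^2\|G\|^2\big],\\
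\tfrac12\mathbb E\|x^+-x^*\|^2-\tfrac12\|x-x^*\|^2&=\mathbb E\big[\langle v-sG,x-x^*\rangle+\tfrac12\|\Delta\|^2\big].
\end{aligned}$$
Add $A$ times (3.3). Since $Av=\alpha(z-x)$, the inner products sum to
$$-\|v\|^2/\tau-(\alpha+s)\langle G,x-x^*\rangle.$$
By Young's inequality and $\alpha+s\le2\alpha$,
$$-(\alpha+s)\langle G,x-x^*\rangle\le-(\alpha+s)\langle G,x^+-x^*\rangle+2\alpha^2\|G\|^2+\tfrac12\|\Delta\|^2.$$
Therefore
$$\begin{aligned}
&\mathbb E\big[\Psi_A(x^+,z^+)+(\alpha+s)\langle G,x^+-x^*\rangle\big]-\Psi_A(x,z)\\
&\quad\overset{①}{\le}-\alpha^2\mathbb E\|G\|^2+(12s^2-2\alpha^2)a+\Big(5+16\alpha^2\lambda^2-\frac1\tau\Big)\|v\|^2\\
&\quad\overset{②}{\le}-\alpha^2\mathbb E\|G\|^2-\frac23\alpha^2a-\frac\tau4\|z-x\|^2\\
&\quad\overset{③}{\le}-\frac\tau{16}\mathbb E\|z^+-x^+\|^2.
\end{aligned}$$
Step ① uses (3.2). Step ② uses $s\le\alpha/3$, $16\alpha^2\lambda^2\le\frac1{2\tau}$ and $5\le\frac1{4\tau}$. For ③, write $z^+-x^+=(1-\tau)(z-x)-\alpha G-\Delta$. Then (3.2) gives
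$$\mathbb E\|z^+-x^+\|^2\le4\|z-x\|^2+3\alpha^2\mathbb E\|G\|^2+4\alpha^2a.$$
Applying (A2) at $x^+$ finishes the proof. □

### 4.2 Strongly Quasar-Convex Theorem

**Theorem 4.3.** *Suppose $\mu>0$. With $A_k=1/\mu$ and $\tau=\tau(1/\mu)$,*
$$\mathbb E[f(x_K)-f^*]\le(1+\gamma\tau/16)^{-K}\big(f(x_0)-f^*+\mu R^2\big).$$
*In particular, error $\varepsilon$ is reached with*
$$T_{\mathsf{grad}}=O\Big(\frac{n+\mathsf C(L/\mu)}\gamma\log\Big(2+\frac{f(x_0)-f^*+\mu R^2}\varepsilon\Big)\Big).$$

*Proof.* We have $\Psi_A(x,z)\le A(f(x)-f^*)+\frac32\|x-x^*\|^2+\|z-x\|^2$. As $A\mu=1$, Lemma 4.2 gives $(1+\gamma\tau/16)\,\mathbb E\Psi_A(x^+,z^+)\le\Psi_A(x,z)$. Iterate and use Fact 4.1. □

### 4.3 General Quasar-Convex Case

**Theorem 4.4.** *With $A_0=1/L$ and $A_{k+1}=(1+\gamma\tau_k)A_k$,*
$$\mathbb E[f(x_K)-f^*]\le\frac{3R^2}{2A_K}.$$

*Proof.* By Lemma 4.2, $\mathbb E\Psi_{A_k}(x_k,z_k)$ is nonincreasing in $k$. By smoothness, its initial value is at most $\frac32R^2$. □

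**Corollary 4.5.** *`DriftSARAH` reaches expected error $\varepsilon$ with $T_{\mathsf{grad}}=O\big(\gamma^{-1}(n\log(2n)+\mathsf C(\kappa))\big)$.*

*Proof.* Stop when $LA_K\ge\frac32\kappa$. At most $2/(\gamma\tau(2A))$ epochs have $A_k\in[A,2A)$. By Fact 4.1, they cost $O(\gamma^{-1}(n+\mathsf C(LA)))$ queries.

Sum over $LA=1,2,4,\dots$. The terms with $LA\le\sqrt n$ contribute $O(\gamma^{-1}n\log(2n))$. In the others $\mathsf C(LA)\ge n$, and they total $O(\gamma^{-1}\mathsf C(\kappa))$ because $\mathsf C(2t)\ge\sqrt2\,\mathsf C(t)$. □

This proves Theorem 1. Side result (2) follows because an epoch takes $O(n/b)$ parallel iterations of $b$ queries in expectation.

## 5 Lower Bound

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $\gamma\in(0,1]$ and $\kappa=LR^2/\varepsilon\ge C\sqrt n$. Suppose a randomized algorithm achieves expected error at most $\varepsilon$ on every instance of Section 2.1 with $\mu=0$, in every dimension. Then on some instance*
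$$T_{\mathsf{grad}}\ge\frac{c\,\mathsf C(\kappa)}{\gamma\log^5\kappa}.$$

**Intuition.** Take $\gamma=1$, $x^*=\mathbf 1\in\mathbb R^d$ and constant $\varepsilon$, and ignore logarithms. We want only a few unexplored coordinates to have nonzero partial derivatives at any point. We hide each such derivative in one random summand, so exploring a coordinate costs about $n$ queries. If the hidden derivatives are $\Lambda$-Lipschitz, hiding them adds $\sqrt n\Lambda$ to $L$.

In the usual chain, coordinate $j$ activates coordinate $j+1$ by moving a distance $1/d$, so $\Lambda\approx d$. We instead select coordinates with a pointer that all explored coordinates drive together. It has Lipschitz constant about $\sqrt d$. This gives $L\approx d+\sqrt{nd}$ and $\kappa\approx d^2+\sqrt n\,d^{3/2}$, so that $nd\approx\mathsf C(\kappa)$.

To be star-convex, the function must decrease toward $x^*$ everywhere. If the pointer rests on an unexplored coordinate, the hidden derivative provides the decrease. If it rests on a partly optimized coordinate, the motion of the pointer does. Fully optimized coordinates are skipped.

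### 5.1 The Hard Function

The notation introduced here is local to this section and Appendix B. Fix nondecreasing $C^\infty$ functions on $\mathbb R$ as follows.

- $\sigma=0$ on $(-\infty,\frac12]$ and $\sigma=1$ on $[1,\infty)$.
- $\psi(t)=t$ on $[-1,1]$, $\psi'=0$ outside $(-2,2)$, and $|\psi|\le2$.
- $\Phi(0)=0$, $\Phi'\le\frac14$ with equality on $[1,3]$, and $\Phi'=0$ outside $(0,4)$.

Let $\vartheta(t)=1-\sigma(t/2)$, which equals $1$ for $t\le1$ and $0$ for $t\ge2$. Let $\phi(t)=\int_{-\infty}^t\sigma(2r)\,dr$. Then $0\le\phi(t)\le t\phi'(t)$ and $0\le\phi'\le1$ everywhere, and $\phi'=1$ on $[\frac12,\infty)$.

For an integer $J\ge1$, put
$$H=2^{J-1},\quad T=H/\gamma,\quad P=300C_1J,\quad d=\lceil6PT\rceil,\quad \delta=\frac1{2P^2H},\quad\Lambda=P^2\sqrt H,$$
where $C_1\ge1$ is the absolute constant in (B.3).

For each *scale* $h\in\{1,2,4,\dots,H\}$, let $k_h=P^2h$ and
$$\omega_h(t)=\sigma(k_ht)(1-t)_+^3,\qquad u_h(t)=\int_t^\infty3\sigma(k_hr)(1-r)_+^2\,dr.$$
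For $x\in\mathbb R^d$, define
$$\ell_h=\sum_j\omega_h(x_j),\qquad c_h=\sum_j\big(u_h(0)-u_h(x_j)\big),\qquad q_{h,j}=4+Pc_h-\sum_{i\le j}u_h(x_i).$$
Picture the coordinates as consecutive intervals of widths $u_h(x_j)$. The pointer sits at $4+Pc_h$, and $q_{h,j}$ is its offset from coordinate $j$. The mass $\ell_h$ of partly optimized coordinates determines its speed. Set
$$S_h=\sum_j\Big[\omega_h(x_j)\Phi(q_{h,j})+\frac1Pu_h(x_j)\psi(k_hx_j)\Phi'(q_{h,j})\Big],\qquad U_h=\vartheta\Big(\frac{\ell_h}h\Big)\Big(\frac12-\frac{S_h}{6h}\Big),$$
$$Z=1-\frac{c_H}T+\frac\gamma{C_1J}\sum_hU_h,\qquad F=\phi(Z)+\Pi,\qquad \Pi=3\gamma\delta\sum_j\phi\Big(-\frac{x_j}\delta-1\Big).$$

**Lemma 5.2.** *$F\ge0$, $F(\mathbf 1)=0$, and $\langle\nabla F(x),x-\mathbf 1\rangle\ge\gamma F(x)$ for all $x$.*

### 5.2 Hiding the Gradient

Let $\chi(t)=t\,\vartheta(|t|)$ and
$$\beta_j=50\gamma\sum_hu_h(0)\,\vartheta(\ell_h/h)\,\Phi'(q_{h,j}),\qquad p_j=-\beta_j\,\frac{\chi(\Lambda x_j)}\Lambda.$$
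Given *owners* $o_1,\dots,o_d\in[n]$, define
$$F_i=F+\sum_j\big(n\,\mathbb 1[o_j=i]-1\big)p_j.$$
The average of the $F_i$ is $F$.

**Lemma 5.3.** *The $F_i$ are $C^2$, and at every point*
$$\Big(\frac1n\sum_i\|\nabla^2F_i\|^2\Big)^{1/2}\le L_0:=C\gamma(\Lambda^2+\sqrt nJ\Lambda)$$
*for an absolute constant $C$.*

Call $j$ a *candidate* at $x$ if $x_j=0$ and $q_{h,j}(x)\in[0,4]$ for some scale $h$.

**Lemma 5.4.** *Let $\mathcal K\subseteq[d]$ with $|\mathcal K|\le T/4$, and suppose $|x_j|<\delta$ for all $j\notin\mathcal K$. Let $\bar x$ be $x$ with those coordinates set to zero. Then $F(x)\ge\frac14$ and*
$$F_i(x)=F_i(\bar x)-n\sum_{j\notin\mathcal K:\ o_j=i}\beta_j(\bar x)\,x_j. \tag{5.1}$$
*The term $F_i(\bar x)$ does not depend on the owners outside $\mathcal K$. There are at most $10J$ candidates at $\bar x$, and $\beta_j$ vanishes near $\bar x$ for every other $j\notin\mathcal K$.*

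A query can therefore test only $O(J)$ guesses of owners, while progress requires more than $T/4$ correct guesses. Appendix B.4 turns this into a proof of Theorem 5.1.

# Appendix

## A Proofs for Section 3

We verify the integrability used in Theorem 3.1. All second moments at a fixed time $t$ are finite, because the gradients are Lipschitz.

Put $B_t=\sum_{r<t}a_r$. Sum (3.5) and (3.6) up to the point $w_{t-1}-\eta g_{t-1}$. Using $f\ge f^*$ and $\langle y,V\rangle-\frac\eta2\|y\|^2\le\frac{\|V\|^2}{2\eta}$, we get
$$\frac{3\eta}8B_t\le f(x)-f^*+\frac{t\|V\|^2}{2\eta}+\frac\eta2\sum_{r<t}\mathbb E\|e_r\|^2.$$
By (3.4) and $m\lambda^2\eta^2\le\frac1{9m}$, we have $\mathbb E\|e_r\|^2\le\frac2{9m}B_r+4m\lambda^2r\|V\|^2$. Hence
$$B_t\le C't^2+\frac1{2m}\sum_{r<t}B_r$$
for some $C'$ independent of $t$. Induction gives $B_t\le C't^2(1+\frac1{2m})^t$.

The second moments of $g_t,e_t,Y_t,w_t$ are thus at most a polynomial in $t$ times $(1+\frac1{2m})^t$. By smoothness, the same holds for $\mathbb E|f(w_t)|$ and $\mathbb E\|\nabla f(w_t)\|^2$. These bounds are summable against $\Pr[N=t]\le(1+\frac1m)^{-t}$. □

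## B Proofs for Section 5

Below, $C$ denotes constants depending only on the fixed functions $\sigma,\psi,\Phi$. In particular, they do not depend on $P$. We omit the subscript $h$ when the scale is fixed.

The definitions give the following facts.

- $0\le\omega\le u\le1$, with $\omega(t)=u(t)$ for $t\ge1/k$.
- $u(t)\ge\frac12$ for $t\le\frac15$.
- $\ell_h$ and $c_h$ are nonnegative and nondecreasing in $h$.

Let $W=\{j\in[d]:q_j\in[0,4]\}$ and $q_0=4+Pc$. The intervals $[q_j,q_{j-1}]$ have lengths $u(x_j)\le1$ and tile $[q_d,q_0]$. Consequently,
$$\sum_{j\in W}u(x_j)\le5,\qquad\text{and}\qquad\sum_{j:\,q_j\in[1,3]}u(x_j)\ge1\ \text{ if }q_d\le2. \tag{B.1}$$
For the second claim, note that any interval meeting $[2,3]$ has $q_j\in[1,3]$.

By the first claim, at most $10$ indices in $W$ have $x_j\le\frac15$. It also gives $|S|\le\ell+1$. Hence
$$0\le U_h\le1,\qquad 1-c_H/T\le Z\le2-c_H/T. \tag{B.2}$$

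### B.1 Proof of Lemma 5.2

Clearly $F\ge0$. At $x=\mathbf 1$ we have $c_H\ge d/2\ge2T$, so $Z\le0$ and $F=0$.

Write $Dg=\langle\nabla g(x),\mathbf 1-x\rangle$. We must show $-DF\ge\gamma F$.

**One scale.** Direct differentiation gives $Du(x_j)=-3\omega(x_j)$ and $D\omega(x_j)\ge-3\omega(x_j)$. Thus
$$Dc=3\ell,\qquad D\ell\ge-3\ell,\qquad 3P\ell\le Dq_j\le6P\ell.$$
Among the terms of $DS$, single out
$$\Sigma=\sum_j\Phi'(q_j)\Big[\omega(x_j)\,Dq_j+Ph\,(1-x_j)\,u(x_j)\,\psi'(kx_j)\Big].$$
Every term of $\Sigma$ is nonnegative. The remaining terms satisfy
$$DS-\Sigma=\sum_j\Big[\Phi(q_j)D\omega(x_j)+\frac{\psi(kx_j)}P\big(u(x_j)\Phi''(q_j)Dq_j-3\omega(x_j)\Phi'(q_j)\big)\Big]\ge-C\ell,$$
by (B.1).

Where $\ell\le2h$, we have $\frac12-\frac S{6h}\in[0,1]$ and $D\ell/h\ge-6$. Elsewhere $U$ vanishes locally. Since $\vartheta'\le0$, there is an absolute constant $C_1\ge1$ such that, everywhere,
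$$-DU_h\ge\vartheta(\ell_h/h)\frac{\Sigma_h}{6h}-C_1. \tag{B.3}$$
Summing over the $J$ scales,
$$-DZ\ge\frac{3\gamma\ell_H}H+\frac\gamma{C_1J}\sum_h\vartheta(\ell_h/h)\frac{\Sigma_h}{6h}-\gamma\ \ge\ -\gamma. \tag{B.4}$$

**The penalty.** Put $y_j=-x_j/\delta-1$. Then $-Dy_j=y_j+1+1/\delta$, so
$$-D\Pi\ge\Pi+3\gamma\sum_j\phi'(y_j).$$
If some $x_j<-2\delta$, then $\phi'(y_j)=1$. As $\phi(Z)\le2$, we get $-DF\ge\Pi+2\gamma\ge\gamma F$. If $Z\le0$, then $-DF=-D\Pi\ge F$.

**The remaining case.** Assume $Z>0$ and $x_j\ge-2\delta=-1/k_H$ for all $j$. It suffices to show $-DZ\ge2\gamma$, because then $-D\phi(Z)\ge\gamma Z\phi'(Z)\ge\gamma\phi(Z)$. If $\ell_H>H$, this follows from (B.4).

Otherwise, fix the smallest scale $h$ with $\ell_h\le h$, so that $\vartheta(\ell_h/h)=1$. By (B.2), $c_h\le c_H\le2T$. Therefore
$$q_d=4+(P+1)c_h-d\,u(0)\le4+2(P+1)T-d/2\le2.$$
Split the indices with $q_j\in[1,3]$ according to whether $x_j\le1/k$. By (B.1), one of the two classes has total width at least $\frac12$.

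- Suppose it is the class $x_j\le1/k$. Its members have $\psi'(kx_j)=1$ and $1-x_j\ge\frac12$. Hence $\Sigma\ge Ph/16$.
- Suppose it is the class $x_j>1/k$. Its members have $\omega(x_j)=u(x_j)$, so $\Sigma\ge\frac38P\ell_h$. Moreover $\ell_h\ge h/2$. For $h=1$ this class alone shows it, and for $h>1$ we have $\ell_h\ge\ell_{h/2}>h/2$. Again $\Sigma\ge Ph/16$.

Now (B.4) gives $-DZ\ge\frac{\gamma P}{96C_1J}-\gamma\ge2\gamma$. □

### B.2 Proof of Lemma 5.3

All functions in the construction are $C^2$. Call $g$ *tame* on a set if $|g|\le C$, $\|\nabla g\|\le C\Lambda$ and $\|\nabla^2g\|\le C\Lambda^2$ there. Tameness is preserved by products and by composition with fixed smooth functions.

Fix a scale and work on the set $\ell\le2h$. Note that $k/\sqrt h\le\Lambda$ and $P\sqrt h\le k$. We have $|u'|\le3\sqrt\omega$ and $|u''|\le Ck$, so
$$\|\nabla q_j\|\le CP\sqrt h,\qquad\|\nabla^2q_j\|\le CPk.$$
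Hence $\Phi'(q_j)$ is tame.

Since $\omega\ge0$ and $|\omega''|\le Ck^2$ on $\mathbb R$, Taylor's formula gives $|\omega'|\le Ck\sqrt\omega$. Hence $\ell/h$ is tame.

The function $S$ consists of two sums of the form $\sum_ja(x_j)Q(q_j)$, with
$$(a,Q)=(\omega,\Phi)\quad\text{or}\quad(a,Q)=\big(u\,\psi(k\,\cdot)/P,\ \Phi'\big).$$
In both cases $|a|\le Cu$, $|a'|\le Ck\sqrt u$ and $|a''|\le Ck^2$. Also $Q'(q_j)=Q''(q_j)=0$ for $j\notin W$. Moreover,
$$\sum_ja'(x_j)^2Q(q_j)^2\le Ck^2h,$$
by $\ell\le2h$ in the first case and by (B.1) in the second. The product rule, Cauchy–Schwarz and (B.1) now give
$$\|\nabla S\|\le C(k\sqrt h+P\sqrt h),\qquad\|\nabla^2S\|\le C(k^2+kP\sqrt h+P^2h+Pk)\le Ck^2.$$
So $S/h$ is tame.

It follows that $U_h$ and $\vartheta(\ell_h/h)\Phi'(q_{h,j})$ are tame on all of $\mathbb R^d$.

**The average.** We have $\|\nabla c_H/T\|^2\le9d/T^2\le C\gamma P$ and $\|\nabla^2c_H/T\|\le C\gamma P^2$. Also $\|\nabla^2\Pi\|\le C\gamma/\delta\le C\gamma\Lambda^2$. Therefore
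$$\|\nabla^2F\|\le C\|\nabla Z\|^2+\|\nabla^2Z\|+\|\nabla^2\Pi\|\le C\gamma\Lambda^2.$$

**The hidden terms.** The contribution of scale $h$ to $p_j$ is $\gamma/\Lambda$ times a tame function. It vanishes near $x$ unless $j\in W_h$ and $|x_j|\le2/\Lambda$. At most $10$ indices per scale satisfy both conditions. Thus $\sum_j\|\nabla^2p_j\|\le C\gamma J\Lambda$. The lemma follows from
$$\frac1n\sum_i\Big\|n\sum_{j:\,o_j=i}\nabla^2p_j\Big\|^2\le n\Big(\sum_j\|\nabla^2p_j\|\Big)^2.\qquad\square$$

### B.3 Proof of Lemma 5.4

For $|x_j|<\delta$ and every scale, we have $\omega(x_j)=0$, $u(x_j)=u(0)$ and $\psi(kx_j)=kx_j$. Also $\chi(\Lambda x_j)=\Lambda x_j$.

Consequently, $\ell_h$, $c_h$, $\Pi$, and all the $q_{h,j}$ and $\beta_j$ depend only on $\bar x$. Moreover $c_H\le|\mathcal K|\le T/4$. By (B.2), $Z\ge\frac34$ at both $x$ and $\bar x$. In this range $\phi\ge\frac14$ and $\phi'=1$.

Since $\frac{\gamma}{C_1J}\cdot\frac{k_h}{6hP}=50\gamma$, substitution gives
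$$F(x)=F(\bar x)-\sum_{j\notin\mathcal K}\beta_j(\bar x)x_j.$$
For $j\notin\mathcal K$ we have $p_j(x)=-\beta_j(\bar x)x_j$ and $p_j(\bar x)=0$. For $j\in\mathcal K$ we have $p_j(x)=p_j(\bar x)$. This proves (5.1) and the claim about owners. The claims about candidates follow from (B.1) and the support of $\Phi'$. □

### B.4 Proof of Theorem 5.1

**Step 1: embedding.** The instance is defined on matrices $w\in\mathbb R^{d\times B}$ with the Frobenius norm, and the starting point is $0$. Draw positions $r_j\in[B]$ and owners $o_j\in[n]$ uniformly and independently. Put $x(w)_j=w_{j,r_j}$. Let $w^*$ have ones at these $d$ entries and zeros elsewhere.

For a large $\rho\ge\sqrt d$, define
$$\zeta(w)=\vartheta(\|w\|/\rho-1),\qquad\Gamma(w)=(\|w\|-\rho)_+^2,\qquad f_i(w)=\zeta(w)F_i(x(w))+C_2L_0\Gamma(w),$$
where $C_2=32\sup|\vartheta'|$. The average $f$ is nonnegative, and $f(w^*)=0$.

The gradient of $\zeta$ is supported on $2\rho\le\|w\|\le3\rho$. There, $\|w-w^*\|\le4\rho$, $F\le8L_0\rho^2$ and $\Gamma\ge\rho^2$. Hence $F\,|\langle\nabla\zeta,w-w^*\rangle|\le C_2L_0\Gamma$ everywhere. Since $\langle\nabla\Gamma,w-w^*\rangle\ge2\Gamma$, Lemma 5.2 yields
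$$\langle\nabla f,w-w^*\rangle\ge\gamma\zeta F+C_2L_0\Gamma\ge\gamma f.$$
So (A2) holds with $\mu=0$.

The $p_j$ and their gradients are bounded. For large enough $\rho$, chosen independently of $B$ and the owners, we therefore have $|F_i|\le CL_0\rho^2$ and $\|\nabla F_i\|\le CL_0\rho$ when $\|w\|\le3\rho$. Also $\|\nabla\zeta\|\le C/\rho$, $\|\nabla^2\zeta\|\le C/\rho^2$, and $\Gamma$ is $2$-smooth. The product rule, Lemma 5.3 and integration along segments give (A1) with constant $CL_0$.

We also take $\rho$ large enough that $f\ge1$ when $\|w\|\ge2\rho$.

**Step 2: simulation.** Let $N_0=nT/(1280J)$. Run the algorithm for at most $N_0$ queries against a simulator. The simulator maintains a set $\mathcal K$, initially empty, of indices whose owners and positions have been revealed.

If a query $(i,w)$ has $\|w\|\ge3\rho$, the simulator answers using only the term $C_2L_0\Gamma$. Otherwise it proceeds as follows.

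1. Form $\bar x$ from the entries $w_{j,r_j}$ with $j\in\mathcal K$, and zeros elsewhere.
2. For each candidate $j\notin\mathcal K$ at $\bar x$, test whether $o_j=i$. If so, reveal $r_j$.
3. Compute the value and gradient of $f_i$ with $F_i$ replaced by the right side of (5.1).
4. Add the newly revealed indices to $\mathcal K$.

Declare failure and stop if $|\mathcal K|>T/4$. Also declare failure if a query or the output has $\|w\|<3\rho$ and $|w_{j,r_j}|\ge\delta$ for some $j$ outside the current $\mathcal K$. The second event is not announced and does not affect the simulation.

By Lemma 5.4, the simulated answers use only revealed information. If there is no failure, the simulated and real runs agree, and any output has $f\ge\frac14$.

**Step 3: probability of failure.** Given the simulated history, the unrevealed positions are uniform. A matrix of norm at most $3\rho$ has at most $9\rho^2/\delta^2$ entries of magnitude at least $\delta$. The second kind of failure therefore has probability at most
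$$\frac{9(N_0+1)\rho^2}{\delta^2B}\le\frac18$$
for large $B$.

There are at most $10JN_0$ tests. Call a test of $j$ *early* if fewer than $n/2$ tests of $j$ precede it. Given the history, an early test succeeds with probability at most $2/n$. Every other success follows at least $n/2$ tests of the same index. Hence
$$\mathbb E|\mathcal K|\le\frac{40JN_0}n=\frac T{32}.$$
By Markov's inequality, the first kind of failure has probability at most $\frac18$.

Suppose the algorithm makes at most $N_0/8$ expected queries on every instance. It then exceeds $N_0$ queries with probability at most $\frac18$. So its output has $f\ge\frac14$ with probability at least $\frac58$. On some fixed instance, its expected error is at least $\frac5{32}>\frac18$.

**Step 4: parameters.** Replace $f_i(w)$ by $8\varepsilon f_i(\sqrt d\,w/R)$. This preserves (A2), puts the minimizer at distance $R$, and makes the expected error exceed $\varepsilon$. Condition (A1) holds provided $CdL_0\le\kappa$. By the definitions of $d$ and $L_0$, it suffices that
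$$C_3J^5\big(H^2+\sqrt n\,H^{3/2}\big)\le\kappa$$
for an absolute constant $C_3\ge1$.

If $\kappa\ge2C_3\sqrt n$, then $J=1$ is feasible. Take the largest feasible $J$. Then $J=O(\log\kappa)$. Increasing $J$ by one multiplies the left side by at most a constant, so
$$H=\Omega\Big(\frac{\min\{\sqrt\kappa,\ (\kappa/\sqrt n)^{2/3}\}}{J^{10/3}}\Big).$$
Thus $N_0/8=\Omega\big(\frac{nH}{\gamma J}\big)=\Omega\big(\frac{\mathsf C(\kappa)}{\gamma\log^5\kappa}\big)$. □

*Remark* B.1. The proof of Lemma 5.3 also gives $\|\nabla^2F_i\|\le C\gamma(\Lambda^2+nJ\Lambda)$ for each $i$. Use this value as $L_0$ above. For individually $L$-smooth summands and $\kappa\ge Cn$, the resulting lower bound is
$$\Omega\Big(\frac{\min\{n^{1/3}\kappa^{2/3},\,n\sqrt\kappa\}}{\gamma\log^5\kappa}\Big).$$
This proves side result (3).
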